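# Repeating the Token Game: The Power and Limits of Multi-Round Safe Pareto Improvements

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe Pareto improvement (SPI) is an agreement that leaves no player worse off, however the game would have been played. Sauerberg and Oesterheld (2026b) obtain SPIs by replacing a game with an isomorphic cheap-talk copy, a token game, and find that transfers make this method much more effective on small random games. We show that it fails on large ones: in $m\times m$ games with uniform payoffs, such an SPI exists with probability $(\sqrt{2\pi}+o(1))/m$.

We then let the players play $K$ copies before acting once in the real game. Utility can be transferred or burned, and we assume that isomorphic games are played isomorphically *after every history*. Under this stronger assumption, two rounds give an SPI in every game that has a unique welfare-maximizing payoff profile and an inefficient outcome surviving iterated dominance. For all games, we characterize who can gain with a bounded number of rounds and who can gain with a random number. Finally, we determine how much can be gained in large random games. With uniform payoffs, the optimal fraction of lost welfare recovered in $K$ rounds tends to $(K-1)/(K+1)$. With Gaussian payoffs and two players, the optimal fraction over all $K$ tends to $2-\sqrt2$.

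## 1 Introduction

Players who can sign binding contracts may still fail to agree, because they disagree about what would happen without a contract. In Chicken, each may expect the other to swerve. Safe Pareto improvements (Oesterheld and Conitzer 2022) avoid this dispute by helping under every prediction at once.

Token games are one way to build them. The players play a cheap-talk copy of the game and commit to real actions and payments as a function of its outcome. If each player's payoffs in the copy are a positive affine transformation of their original payoffs, they should play the copy as they would the original. If the transformations never lower a payoff, the agreement is safe.

Affine maps are rigid, however. A welfare-maximizing outcome cannot be improved, so it must be a fixed point. If it gives a player neither their best nor their worst payoff, the only safe affine map for that player is the identity. Sauerberg and Oesterheld (2026b) characterize this obstruction exactly. To get around it, they bring in an outside bettor who buys the surplus that the players cannot keep.

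In this paper, we ask how far the players can get on their own if the outcome of one token game may commit them to play another.

As an example, consider the version of Chicken in Table 1, with actions Dare and Swerve. Welfare is maximized at $(4,4)$, and $4$ is an intermediate payoff for both players. Hence no one-round token SPI exists, even with payments.

| | D | S |
|---|---|---|
| **D** | 0, 0 | 5, 1 |
| **S** | 1, 5 | 4, 4 |

| | DD | DS | SD | SS |
|---|---|---|---|---|
| **DD** | 1.6, 1.6 | 2.1, 1.7 | 1.7, 2.1 | 2, 2 |
| **DS** | 2.1, 1.7 | 5.1, 1.9 | 2.7, 2.7 | 4.5, 2.5 |
| **SD** | 1.7, 2.1 | 2.7, 2.7 | 1.9, 5.1 | 2.5, 4.5 |
| **SS** | 2, 2 | 4.5, 2.5 | 2.5, 4.5 | 4, 4 |

*Table 1: (Top) Chicken and (Bottom) a two-round token SPI on it. In the bottom table, rows are first-round outcomes and columns are second-round outcomes.*

Now let the players play token Chicken twice. A player whose two token outcomes would be worth $x$ and $y$ in the original game receives
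$$1.5+(x+1)(y+1)/10 .$$

First, every entry of the resulting table has welfare between $0$ and $8$, so it can be realized by one correlated play of Chicken and a transfer. Second, for fixed $y$ the formula is positive affine in $x$, and vice versa. Each round is therefore isomorphic to Chicken, whatever happens in the other.

Suppose each round is accordingly played like Chicken. A player with expected payoff $x$ in Chicken then has expected payoff
$$1.5+(x+1)^2/10=x+(x-4)^2/10 .$$
This is never less than $x$. The pure equilibrium payoffs rise from $(5,1)$ to $(5.1,1.9)$, and the mixed equilibrium payoff rises from $2.5$ to $2.725$. The second round helps because a parabola can touch the diagonal at an interior point without crossing it.

**Contributions.** We determine the power of multi-round token games with transferable utility, for any number of players. They require no new commitment ability, but they do require that the isomorphism assumption hold after every history (Assumption 1). All our results on more than one round use this assumption.

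**Two rounds (Section 3).** We characterize who can gain in a bounded number of rounds and show that two rounds always suffice (Theorem 1). In games with a unique welfare-maximizing payoff profile, two-round SPIs exist exactly when outside-bettor SPIs do (Corollary 1).

**A random horizon (Section 4).** An unbounded random number of rounds is strictly more powerful, and we characterize who can gain from it (Theorem 2). It yields an SPI on the game that Sauerberg and Oesterheld use to motivate outside bettors.

**Many rounds (Section 5).** We prove a lower bound of order $1/K$ on what a player with an intermediate efficient payoff must forgo in $K$ rounds (Theorem 3). When the efficient payoff profile is unique, we describe everything achievable as $K\to\infty$ (Theorem 4).

**Random games (Section 6).** We analyze the benchmark of Sauerberg and Oesterheld as the number of actions grows. With uniform payoffs, one-round SPIs become rare (Theorem 5), while the optimal $K$-round recovery tends to $(K-1)/(K+1)$ (Theorem 6). With Gaussian payoffs and $n$ players, the optimal recovery over all $K$ tends to $n-\sqrt{n(n-1)}$ (Theorem 7).

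### 1.1 Related Work

SPIs are due to Oesterheld and Conitzer (2022); see also DiGiovanni, Clifton, and Macé (2025) and Oesterheld and Conitzer (2025). We build on the token games of Sauerberg and Oesterheld (2026a,b), all of which have one round. Non-affine improvements were already known when players can assign utility functions to delegates (Oesterheld and Conitzer 2022, Section 5) or credibly reveal their default actions (Sauerberg and Oesterheld 2026a, Section 5). We use neither ability.

Our behavioral assumption parallels the invariance, subgame consistency and truncation consistency requirements of Harsanyi and Selten (1988). The outside bettor resembles the budget breaker of Holmström (1982). Jackson and Sonnenschein (2007) gain efficiency by linking many real decisions, whereas our real game is played once.

Estimating a polynomial of a mean without bias from several samples is classical (Halmos 1946; Hoeffding 1948). It has been used for incentives in peer prediction (Kong 2020) and, through Bernoulli factories, in mechanism design (Dughmi et al. 2017). Our Lemma 2 adapts the series construction of Keane and O'Brien (1994). The additional difficulty here is that every sample must come from a game isomorphic to the original, and every realization must be feasible.

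## 2 Preliminaries

### 2.1 Basic game theory

Let $G=(A,\mathbf u)$ be a finite game with $n\ge2$ players. Iterated elimination of actions strictly dominated by other actions leaves the *reduced game* $\bar G=(\bar A,\mathbf u)$. We extend $\mathbf u$ to distributions by expectation and use the following notation.

- $\mathrm{SW}$ is the sum of the players' payoffs, and $W=\max_{a\in A}\mathrm{SW}(a)$.
- $E=\{a\in\bar A:\mathrm{SW}(a)=W\}$ is the set of *efficient* reduced outcomes. It may be empty.
- $\gamma>0$ is the least value of $W-\mathrm{SW}(a)$ on $\bar A\setminus E$. If $E=\bar A$, we set $\gamma=1$.
- $P=\mathbf u(\Delta(\bar A))$, and $I_i=[\underline v_i,\overline v_i]$ is the range of Player $i$'s payoff on $P$.

A *copy* of $\bar G$ is a game on $\bar A$ with payoffs $m_iu_i+b_i$, where every $m_i>0$. That is, the identity map is an isomorphism from $\bar G$ to it. A function is *multiaffine* if it is affine in each variable separately.

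### 2.2 Safe Pareto improvements

A *payments token SPI* is a copy of $\bar G$ in which every outcome has welfare at most $W$, no payoff is lower than in $\bar G$, and some payoff is higher. Isomorphism token SPIs without payments, with or without money burning, are special cases. We use two results of Sauerberg and Oesterheld (2026b).

**Fact 1** (their Theorem 3). *A payments token SPI exists if and only if $E$ is empty, or some Player $i$ with $\underline v_i<\overline v_i$ has the same payoff throughout $E$ and that payoff is an endpoint of $I_i$.*

**Fact 2** (their Theorems 5 and 6). *Suppose an outside bettor's belief has support $\bar A$, and the bettor pays expected value for a security worth $W-\mathrm{SW}(a)$ at token outcome $a$. This yields an SPI if and only if $E\ne\bar A$. The players' expected welfare under that belief is then $W$.*

### 2.3 Multi-round token games

**Definition 1.** A *$K$-round token game* on $G$ is a map $F:\bar A^K\to\mathbb R^n$ such that

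1. $\mathrm{SW}(F(a^1,\dots,a^K))\le W$ for all $a^1,\dots,a^K$; and
2. whenever the outcomes of all rounds but one are fixed, $F$ is a copy of $\bar G$ in the remaining round.

The players announce token actions in $K$ successive rounds. They then realize $F(a^1,\dots,a^K)$ by playing a welfare-maximizing outcome of $G$, making transfers, and burning any excess.

**Assumption 1.** The outcome of $G$ has some unknown distribution $p\in\Delta(\bar A)$. Multi-round games are solved by backward induction. Whenever the expected continuation payoffs in a round form a copy of $\bar G$, that round's outcome has distribution $p$ conditional on the history.

This is stronger than the one-round assumption. It excludes players who use earlier rounds to learn about or punish one another. It is nevertheless consistent with equilibrium: if $p$ is a Nash equilibrium, playing $p$ in every round is subgame perfect by the one-shot deviation principle. We do not require $p$ to be an equilibrium or a product distribution. If $p$ is a point mass, the same unknown outcome occurs in every round.

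**Lemma 1.** *Condition 2 of Definition 1 holds if and only if, for each $i$,*
$$F_i(a^1,\dots,a^K)=\Phi_i\big(u_i(a^1),\dots,u_i(a^K)\big)$$
*for a multiaffine $\Phi_i$ whose partial derivatives are positive on $I_i^K$. Under Assumption 1, Player $i$'s expected payoff is then $f_i(u_i(p))$, where $f_i(x)=\Phi_i(x,\dots,x)$.*

Full proofs of all our results are in the appendix. As in the one-round case, we call $f=(f_1,\dots,f_n)$ the *utility correspondence*.

**Definition 2.** A token game is *safe* if $f_i(x)\ge x$ for all $i$ and all $x\in I_i$. Player $i$ *gains* if $f_i(x)>x$ for some $x\in I_i$. A safe token game in which someone gains is an *SPI*.

For $K=1$, these are exactly the payments token SPIs. For any $K$, each $f_i$ is a polynomial that is nondecreasing on $I_i$. Taking expectations in condition 1 gives
$$\sum_i f_i(v_i)\le W\qquad\text{for all }v\in P. \tag{1}$$
In a safe token game, it follows that
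$$f_i(v_i)=v_i\qquad\text{for all }i\text{ and all }v\in\mathbf u(\Delta(E)). \tag{2}$$

## 3 Token Game SPIs with Two Rounds

In this section, we determine who can gain in a bounded number of rounds. If $E$ is empty, everyone gains in one round by adding $\gamma/n$ to all payoffs. The remaining case is as follows.

**Theorem 1.** *Suppose $E\neq\emptyset$. Let $S$ be the set of players $i$ whose payoff is a constant $v_i^*$ on $E$ but is not constant on $\bar A$.*

*(a) For every $K$, no player outside $S$ gains in a safe $K$-round token game.*

*(b) For all sufficiently small $\varepsilon>0$, there is a safe two-round token game with $f_i(x)=x+\varepsilon(x-v_i^*)^2$ for every $i\in S$.*

*Proof sketch.* *Nonexistence:* Two distinct efficient payoffs force the polynomial $f_i$ to be the identity on an interval, and hence everywhere.

*Existence:* Pay each player the average of their two token payoffs $x$ and $y$. Give each $i\in S$ an additional $\varepsilon(x-v_i^*)(y-v_i^*)$. These terms vanish unless both rounds are inefficient, and then there is enough slack to pay for them. ∎

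The second round thus removes the endpoint condition from Fact 1. With Fact 2, this gives the following.

**Corollary 1.** *Suppose $G$ has a unique welfare-maximizing payoff profile, as almost every game does. Then $G$ admits a two-round token SPI if and only if $E\ne\bar A$, that is, if and only if it admits an outside-bettor SPI.*

One might hope to assume only that each round has marginal distribution $p$, with arbitrary dependence between rounds. The next result shows that this brings the endpoint condition back.

**Proposition 1.** *Suppose a $K$-round token game gives every Player $j$ at least $u_j(p)$ in expectation, for every $p$ and every joint distribution of the rounds whose marginals all equal $p$. If some outcome in $E$ gives Player $i$ a payoff in the interior of $I_i$, then Player $i$ does not gain.*

## 4 Token Game SPIs with a Random Horizon

In this section, the players draw the number of rounds at random. Formally, a *random-horizon token game* is a public lottery, held before play, over countably many multi-round token games with uniformly bounded payoffs. Play always ends, though its expected length may be infinite.

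The utility correspondence is the average of those of the components. It is still nondecreasing and satisfies (1), and it satisfies (2) when safe. It need not be polynomial.

For example, consider the Symmetric Chicken of Sauerberg and Oesterheld (2026b), with payoffs $(-9,-9)$, $(5,1)$, $(1,5)$ and $(3,3)$. By (2), each safe $f_i$ is the identity on $[1,5]$, so no bounded number of rounds helps. A random horizon achieves
$$f_i(x)=x+\varepsilon\max(1-x,0)^2$$
for both players. In particular, both gain if they would both have dared. This comes from the construction in the next theorem, with a fair coin choosing the player to whom it is applied.

Players whose payoff is constant on $E$ are already settled by Theorem 1 and (2). The theorem covers everyone else.

**Theorem 2.** *Suppose $u_i$ is not constant on $E$. Player $i$ gains in some random-horizon token SPI if and only if there are a Player $j$ and numbers $\alpha\ne0$ and $\beta$ such that*

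1. *$u_j(a)=\alpha u_i(a)+\beta$ for all $a\in E$; and*
2. *$\alpha u_i(a)+\beta\notin I_j$ for some $a\in\bar A$.*

With two players, the condition reduces to $\underline v_i+\overline v_j<W$, where $j$ is the other player.

*Proof sketch.* *If:* Choose a bonus function that vanishes on Player $j$'s range, expressed in Player $i$'s units. Player $i$ receives an unbiased estimate of the bonus computed from $i$'s token payoffs. Player $j$ pays the same estimate computed from $j$'s token payoffs, which costs $j$ nothing in expectation. The estimates differ only through inefficient rounds, whose slack covers the difference.

*Only if:* Every game in the lottery must distribute exactly $W$ when play is efficient. This is a polynomial identity. It forces the combined gain of the players satisfying condition 1 to have degree less than $n$, however many rounds are played. The degree bound survives averaging, so a combined gain that vanishes on an interval vanishes throughout these players' common range. ∎

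## 5 Token Game SPIs with Many Rounds

We now turn from the existence of SPIs to their size. We begin with a lower bound on the loss that remains after $K$ rounds.

**Theorem 3.** *Suppose some $a^*\in E$ gives Player $i$ a payoff $v_i^*$ in the interior of $I_i$, and let $d=v_i^*-\underline v_i$. Every safe $K$-round token game satisfies*
$$f_i(v_i^*-zd)\le v_i^*-d\cdot\frac{1-(1-z)^K}{K}\qquad\text{for all }z\in[0,1].$$

*Proof sketch.* Safety forces $f_i'(v_i^*)=1$, so the slopes of the $K$ rounds at $a^*$ sum to $1$. One worst outcome therefore costs $d/K$ on average over the rounds. By monotonicity, further bad outcomes cannot refund that cost. ∎

Theorem 6 will show that this bound is asymptotically attained in most large games with uniform payoffs.

The bound changes little if we relax Definition 1. Call $F$ *adaptive* if it satisfies condition 1 and the following weakening of condition 2: for every $p$ and every history, the expected payoffs in the next round form a copy of $\bar G$ when later rounds are drawn independently from $p$.

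**Proposition 2.** *For adaptive token games, Player $i$'s expected payoff is still a polynomial $f_i$ in $u_i(p)$, and Theorem 1(a) still holds. Theorem 3 holds with $\frac{1-(1-z)^K}{K}$ replaced by $\frac{z}{1+(K-1)z}$.*

Both expressions equal $1/K$ at $z=1$. For each $z>0$, their ratio tends to $1$ as $K\to\infty$.

Next, we show that when the efficient payoff profile is unique, only the evident constraints remain in the limit.

**Theorem 4.** *Suppose $\mathbf u(E)$ has at most one element, and let $f_i:I_i\to\mathbb R$ be continuous functions. Then $f$ is a uniform limit of utility correspondences of safe multi-round token games if and only if each $f_i$ is nondecreasing, $f_i(x)\ge x$ on $I_i$, and (1) holds.*

The games in this theorem are exactly safe and exactly feasible. Only the target $f$ is approximated.

## 6 Random Games

Sauerberg and Oesterheld (2026b) propose comparing SPI frameworks on random games and simulate two-player games with $3$ to $9$ actions. We analyze this benchmark for large games.

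**Setup:** Fix $n\ge2$. Each player has $m$ actions, all payoffs are i.i.d., and $m\to\infty$. Define the *recovered fraction*
$$\rho_K(G)=\sup\ \frac{\sum_{a\in\bar A}\sum_i\big(f_i(u_i(a))-u_i(a)\big)}{\sum_{a\in\bar A}\big(W-\mathrm{SW}(a)\big)},$$
where the supremum is over safe $K$-round token games. We set it to $0$ if $E=\bar A$.

Up to normalization, the numerator is the expected welfare gain when the default is a single, uniformly random reduced outcome. For $K=1$, this is the objective used in their experiments. An outside bettor with uniform beliefs who pays expected value recovers the fraction $1$. We write $O_P$ and $o_P$ for orders in probability.

**Existence:** One round almost always fails, and two rounds almost always succeed.

**Theorem 5.** *Let payoffs be uniform on $[0,1]$. A payments token SPI exists with probability*
$$\frac{C_n+o(1)}{m^{n-1}},\qquad C_n=\frac{(n!)^{1-1/n}\,\Gamma(1-1/n)}{(n-2)!}.$$
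*In particular, $C_2=\sqrt{2\pi}$. A two-round token SPI in which every player gains exists with probability at least $1-nm^2\,2^{-m^{n-1}}$.*

For comparison, the average of $\sqrt{2\pi}/m$ over $m=3,\dots,9$ is $0.476$. The frequency reported in their experiments is $0.463$.

**Magnitude:** Two rounds recover a third of the loss, and three rounds recover half.

**Theorem 6.** *Let payoffs be uniform on $[0,1]$ and let $1\le K=o(m)$. Then*
$$\rho_K(G)=\frac{K-1}{K+1}+O_P(1/m).$$

*Proof sketch.* The efficient payoff profile $v^*$ is close to $(1,\dots,1)$. Below $v_i^*$, Theorem 3 therefore bounds $f_i$, up to a small error, by
$$\varphi_K(x)=1-\frac{1-x^K}{K}.$$
This is attained, up to the same error, by the product rule
$$\Phi_i(x^1,\dots,x^K)=v_i^*+\frac1K\Big(\prod_{k=1}^K(1+x^k-v_i^*)-1\Big), \tag{3}$$
where superscripts index rounds. By the AM–GM inequality, feasibility only needs checking when all rounds have the same outcome. ∎

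The rule (3) is nearly optimal for all players at once. In these games, there is asymptotically no conflict over which $K$-round SPI to select.

**Gaussian payoffs:** The uniform and Gaussian experiments of Sauerberg and Oesterheld look qualitatively alike. In the limit, the two distributions differ. With Gaussian payoffs, an outside bettor keeps an advantage over any number of rounds.

**Theorem 7.** *Let payoffs be standard normal. Then*
$$\sup_K\rho_K(G)\to n-\sqrt{n(n-1)}$$
*in probability. The limit is the same if random horizons are allowed.*

The limit is $2-\sqrt2\approx0.586$ for two players and tends to $1/2$ as $n$ grows.

## References

DiGiovanni, A.; Clifton, J.; and Macé, N. 2025. Safe Pareto Improvements for Expected Utility Maximizers in Program Games. In *AAMAS*.

Dughmi, S.; Hartline, J.; Kleinberg, R.; and Niazadeh, R. 2017. Bernoulli Factories and Black-Box Reductions in Mechanism Design. In *STOC*.

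Halmos, P. R. 1946. The Theory of Unbiased Estimation. *Annals of Mathematical Statistics*, 17(1): 34–43.

Harsanyi, J. C.; and Selten, R. 1988. *A General Theory of Equilibrium Selection in Games*. MIT Press.

Hoeffding, W. 1948. A Class of Statistics with Asymptotically Normal Distribution. *Annals of Mathematical Statistics*, 19(3): 293–325.

Holmström, B. 1982. Moral Hazard in Teams. *Bell Journal of Economics*, 13(2): 324–340.

Jackson, M. O.; and Sonnenschein, H. F. 2007. Overcoming Incentive Constraints by Linking Decisions. *Econometrica*, 75(1): 241–257.

Keane, M. S.; and O'Brien, G. L. 1994. A Bernoulli Factory. *ACM Transactions on Modeling and Computer Simulation*, 4(2): 213–219.

Kong, Y. 2020. Dominantly Truthful Multi-task Peer Prediction with a Constant Number of Tasks. In *SODA*.

Oesterheld, C.; and Conitzer, V. 2022. Safe Pareto Improvements for Delegated Game Playing. *Autonomous Agents and Multi-Agent Systems*, 36(2): 46.

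Oesterheld, C.; and Conitzer, V. 2025. Choosing What Game to Play without Selecting Equilibria: Inferring Safe (Pareto) Improvements in Binary Constraint Structures. In *TARK*. arXiv:2511.21262.

Sauerberg, N.; and Oesterheld, C. 2026a. Promises Made, Promises Kept: Safe Pareto Improvements via Ex Post Verifiable Commitments. In *AAAI*. arXiv:2505.00783.

Sauerberg, N.; and Oesterheld, C. 2026b. Expanding and Evaluating the Applicability of Safe Pareto Improvements. arXiv:2611.23614.

## Appendix

We write $\mathbf x=(x^1,\dots,x^K)$ for a player's token payoffs in the $K$ rounds and $\operatorname{avg}(\mathbf x)$ for their mean.

## A Proofs for Sections 2 and 3

**Proof of Lemma 1.** A map of the stated form clearly satisfies condition 2. Conversely, suppose condition 2 holds. If $u_i$ is constant on $\bar A$, then $F_i$ is constant, and we take $\Phi_i$ to be $\operatorname{avg}$ plus a constant.

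Otherwise, let $a^-$ and $a^+$ minimize and maximize $u_i$ on $\bar A$. Let $\Phi_i$ be the multiaffine function whose values at the vertices of $I_i^K$ are those of $F_i$ on $\{a^-,a^+\}^K$. Since $F_i$ is affine in each $u_i(a^k)$, interpolating one round at a time gives the representation. Each partial derivative of $\Phi_i$ is multiaffine and positive at the vertices, hence positive on $I_i^K$.

For the last claim, suppose the rounds after round $k$ are independent draws from $p$ regardless of the history. The continuation payoffs in round $k$ are then an average of copies of $\bar G$, which is a copy. By Assumption 1 and backward induction, all rounds are independent draws from $p$. Multiaffinity gives the expected payoff $f_i(u_i(p))$. ∎

**Proof of Theorem 1.** (a) Let $i\notin S$. If $u_i$ is constant on $\bar A$, then (2) applies to the only point of $I_i$. Otherwise $u_i$ is not constant on $E$. By (2), the polynomial $f_i(x)-x$ then vanishes on a nondegenerate interval, so it is zero.

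(b) Let $D>0$ bound the lengths of all the $I_i$. Take $\varepsilon<1/(2D)$ with $\varepsilon nD^2\le\gamma$. For $i\in S$, set
$$\Phi_i(x,y)=\frac{x+y}2+\varepsilon(x-v_i^*)(y-v_i^*),$$
and for $i\notin S$, set $\Phi_i(x,y)=(x+y)/2$. All partial derivatives are at least $1/2-\varepsilon D>0$.

If either round's outcome is in $E$, every product term vanishes and welfare is at most $W$. If neither is, welfare is at most $W-\gamma+\varepsilon nD^2\le W$. Setting $x=y$ gives the claimed correspondence. ∎

**Proof of Corollary 1.** If $E=\bar A$, then (2) rules out any gain. If $E=\emptyset$, use $\Phi_i=\operatorname{avg}+\gamma/n$. Otherwise, every player's payoff is constant on $E$, and some outcome of $\bar A$ has a different payoff profile. So $S\ne\emptyset$, and Theorem 1(b) applies. ∎

**Proof of Proposition 1.** The hypothesis covers independent rounds, so the game is safe. Let $\Phi$ be the average of $\Phi_i$ over all orderings of its arguments.

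Listing any $K$ outcomes in uniformly random order gives a joint distribution with equal marginals. Hence $\Phi-\operatorname{avg}\ge0$ at every vertex of $I_i^K$. By (2), this multiaffine function vanishes at an interior point of $I_i^K$. Its value there is a combination of its vertex values with positive weights, so it vanishes identically. Thus $f_i(x)=x$. ∎

## B Proofs for Section 4

**Lemma 2.** *Let $h$ be continuously differentiable on a nondegenerate compact interval $T$. There are a constant $B$ and multiaffine functions $H_\sigma:T^{K_\sigma}\to\mathbb R$, for $\sigma=1,2,\dots$, such that*
$$|H_\sigma|\le B,\qquad|\partial_kH_\sigma|\le B/K_\sigma\ \text{ for all }k,\qquad\sum_{\sigma\ge1}2^{-\sigma}H_\sigma(x,\dots,x)=h(x).$$

*Proof.* Rescale so that $T=[0,1]$. Let $M>0$ bound $|h'|$, and put $r_1=h'$. Given a continuous $r_\sigma$ with $|r_\sigma|\le M$, choose $d\ge1$ so that the Bernstein polynomial
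$$q_\sigma(x)=\sum_{t=0}^d r_\sigma(t/d)\binom dt x^t(1-x)^{d-t}$$
is uniformly within $M/2$ of $r_\sigma$. Put $r_{\sigma+1}=2(r_\sigma-q_\sigma)$ and $K_\sigma=d+1$. Then $h'=\sum_\sigma2^{1-\sigma}q_\sigma$, with uniform convergence.

Let $H_\sigma$ be the multiaffine function whose value at a vertex with $l$ ones is
$$h(0)+\frac2{K_\sigma}\sum_{t<l}r_\sigma(t/d).$$
Then $|H_\sigma|\le|h(0)|+2M$ and $|\partial_kH_\sigma|\le2M/K_\sigma$. The diagonal of $H_\sigma$ equals $h(0)$ at $0$. By the derivative formula for Bernstein polynomials, its derivative is $2q_\sigma$. Integrating the series for $h'$ finishes the proof. ∎

**Proof of Theorem 2.** *If:* The two conditions imply $j\ne i$. Put $\tau(y)=(y-\beta)/\alpha$, and let $T$ be a compact interval containing $I_i$ and $\tau(I_j)$. Apply Lemma 2 to
$$h(x)=\operatorname{dist}(x,\tau(I_j))^2 .$$
With probability $2^{-\sigma}$, play the $K_\sigma$-round game with
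$$\Phi_i(\mathbf x)=\operatorname{avg}(\mathbf x)+\varepsilon H_\sigma(\mathbf x),\qquad\Phi_j(\mathbf y)=\operatorname{avg}(\mathbf y)-\varepsilon H_\sigma(\tau(\mathbf y)),$$
where $\tau$ acts coordinatewise. Every other player receives their average token payoff.

Choose $\varepsilon>0$ with $\varepsilon B\max(1,1/|\alpha|)<1$ and $\varepsilon B|T|\le\gamma$. All partial derivatives are then positive, and payoffs are uniformly bounded.

Suppose $t$ of the rounds have outcomes outside $E$. The averages sum to at most $W-\gamma t/K_\sigma$. By condition 1 of the theorem, $\mathbf x$ and $\tau(\mathbf y)$ differ in at most $t$ coordinates. The two remaining terms therefore sum to at most $\varepsilon B|T|t/K_\sigma$. So each game is feasible.

Averaging over $\sigma$ gives $f_i(x)=x+\varepsilon h(x)$, and $f_j(y)=y-\varepsilon h(\tau(y))=y$ on $I_j$. By condition 2 of the theorem, $h$ is positive somewhere on $I_i$. The lottery is thus safe, and Player $i$ gains.

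*Only if:* Let $C$ be the set of players $j$ for which $u_j=\alpha_ju_i+\beta_j$ on $E$ for some $\alpha_j\ne0$ and $\beta_j$. It contains $i$, with $\alpha_i=1$ and $\beta_i=0$. Suppose condition 2 fails for every $j\in C$, so that
$$\alpha_jx+\beta_j\in I_j\qquad\text{for all }x\in I_i,\ j\in C. \tag{4}$$

Consider a safe lottery, and index its components of positive probability by $\sigma$. Write $g_j^\sigma(x)=f_j^\sigma(x)-x$, and let $g_j\ge0$ be the average of these functions on $I_j$.

For $v\in\mathbf u(\Delta(E))$, inequality (1) gives $\sum_jg_j^\sigma(v_j)\le0$ for every $\sigma$. The average of these sums is nonnegative, so each is zero. Since they are polynomials, they vanish on the whole affine hull of $\mathbf u(E)$. On that hull, the identity reads
$$\psi^\sigma(v_i)+\sum_{j\notin C}g_j^\sigma(v_j)=0,\qquad\text{where }\psi^\sigma(x)=\sum_{j\in C}g_j^\sigma(\alpha_jx+\beta_j). \tag{5}$$

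We now use the elimination argument familiar from the Darmois–Skitovich theorem. For each $j\notin C$, the hull has a direction along which $v_j$ is constant and $v_i$ is not. Otherwise $v_i$, which is nonconstant on the hull, would be an affine function of $v_j$ there, and $j$ would lie in $C$.

Differentiate (5) once along each of these directions. Every term with $j\notin C$ disappears, so the derivative of $\psi^\sigma$ of order $n-|C|$ is zero. In particular, $\deg\psi^\sigma<n$ for every $\sigma$.

Choose distinct points $x_1,\dots,x_n\in u_i(\Delta(E))$, with Lagrange basis polynomials $\ell_1,\dots,\ell_n$. Then $\psi^\sigma(x)=\sum_r\ell_r(x)\psi^\sigma(x_r)$. By (4) and boundedness, we may average this identity over $\sigma$ for any $x\in I_i$. This gives
$$\sum_{j\in C}g_j(\alpha_jx+\beta_j)=\sum_r\ell_r(x)\sum_{j\in C}g_j(\alpha_jx_r+\beta_j)=0,$$
where the last step uses (2). All terms on the left are nonnegative, so $g_i(x)=0$. ∎

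## C Proofs for Section 5

**Proof of Theorem 3.** By safety and (2), $f_i(x)-x$ has an interior minimum of $0$ at $v_i^*$. Hence $f_i'(v_i^*)=1$. The numbers $c_k=\partial_k\Phi_i(v_i^*,\dots,v_i^*)$ therefore sum to $1$.

For $U\subseteq[K]$, let $\mathbf x_U$ equal $\underline v_i$ on $U$ and $v_i^*$ elsewhere. For each $k\in U$, monotonicity gives
$$\Phi_i(\mathbf x_U)\le\Phi_i(\mathbf x_{\{k\}})=v_i^*-dc_k .$$

Let $U$ contain each round independently with probability $z$. By multiaffinity, $\mathbb E\,\Phi_i(\mathbf x_U)=f_i(v_i^*-zd)$. Given $U\neq\emptyset$, a uniformly random $k\in U$ is uniform on $[K]$, so $c_k$ has mean $1/K$. Therefore
$$f_i(v_i^*-zd)\le v_i^*-\frac dK\Pr[U\ne\emptyset],$$
which is the claim. ∎

**Proof of Proposition 2.** If $u_i$ is constant on $\bar A$, backward induction shows that $F_i$ is constant, so assume it is not. Let $a^-$ and $a^+$ minimize and maximize $u_i$.

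We claim that Player $i$'s expected payoff after a history $h$ is $V_h(u_i(p))$, for a polynomial $V_h$ that is nondecreasing on $I_i$. This is clear for complete histories. Suppose it holds for each extension $ha$ of $h$. Since $V_{ha}(x)$ is positive affine in $u_i(a)$, we have $V_{ha^+}\ge V_{ha^-}$, and the expected payoff after $h$ is
$$V_h(x)=(1-\mu)V_{ha^-}(x)+\mu V_{ha^+}(x),\qquad\mu=\frac{x-\underline v_i}{\overline v_i-\underline v_i}.$$
This is a nondecreasing polynomial, which proves the claim. In particular, $f_i=V_\emptyset$ is a polynomial. Now (1), (2) and Theorem 1(a) follow as before.

For the bound, let $h_k$ consist of $k$ repetitions of $a^*$. With $x=v_i^*-zd$, define
$$L_k(z)=\frac{v_i^*-V_{h_k}(x)}d,\qquad M_k(z)=\frac{v_i^*-V_{h_{k-1}a^-}(x)}d .$$
By (2), $L_k(0)=0$ for all $k$, and $L_K\equiv0$. Interpolating between $a^*$ and $a^-$ gives
$$L_{k-1}=(1-z)L_k+zM_k .$$
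Since $M_k\ge L_k$, we have $L_0\ge L_1\ge\dots\ge L_K$.

Differentiating the recursion at $0$ and summing over $k$ gives $\sum_kM_k(0)=L_0'(0)=f_i'(v_i^*)=1$. Each $M_k$ is nondecreasing, so
$$z\le\sum_{k=1}^KzM_k(z)=L_0(z)+z\sum_{k=1}^{K-1}L_k(z)\le\big(1+(K-1)z\big)L_0(z).\qquad∎$$

**Proof of Theorem 4.** *Only if:* The three properties hold for safe token games and are preserved under limits.

*If:* Write $g_i(x)=f_i(x)-x\ge0$ and $s(v)=W-\mathrm{SW}(v)$. Then (1) says that $\sum_ig_i(v_i)\le s(v)$ on $P$.

If $\mathbf u(E)=\{v^*\}$, then $g_i(v_i^*)=0$, and we put $\omega_i(x)=(x-v_i^*)^2$. If $E$ is empty, we put $\omega_i=1$ and $v^*=0$. In either case, there is a constant $B$ with
$$\sum_i\omega_i(v_i)\le Bs(v)\qquad\text{on }P.$$
Indeed, a large enough $B$ works on the finite set $\mathbf u(\bar A)$, and the left side is convex while the right side is affine.

*Step 1: Polynomial targets.* Fix $\eta\in(0,1)$, and extend each $g_i$ continuously to $\mathbb R$ by constants. Choose a smooth probability density supported on $[-w,w]$, with $w$ so small that $g_i$ varies by at most $\eta/2$ over distance $w$. Let $\tilde g_i$ be its convolution with $\max(g_i-\eta,0)$. Then
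$$\max(g_i-2\eta,0)\le\tilde g_i\le\max(g_i-\eta/2,0).$$
Also $\tilde g_i'\ge-1$, because $\max(x,\,x+g_i(x)-\eta)$ is nondecreasing.

If $E\ne\emptyset$, then $\tilde g_i$ vanishes near $v_i^*$. So $\tilde g_i/\omega_i$ is smooth in both cases. Choose a polynomial $r_i$ within $\varepsilon$ of $\tilde g_i/\omega_i+\varepsilon$ on $I_i$, in both value and derivative, and set $q_i=(1-\eta)\omega_ir_i$. Then, on $I_i$,
$$(1-\eta)\tilde g_i\le q_i\le(1-\eta)(\tilde g_i+2\varepsilon\omega_i),\qquad q_i'\ge-(1-\eta)-O(\varepsilon).$$
For sufficiently small $\varepsilon$, it follows that $|q_i-g_i|=O(\eta)$ and
$$q_i\ge0\text{ and }1+q_i'>0\text{ on }I_i,\qquad\sum_iq_i(v_i)\le(1-\eta/2)\,s(v)\text{ on }P. \tag{6}$$
It remains to implement $x+q_i(x)$ exactly for large $K$.

*Step 2: Implementation.* Write $q_i(x)=\sum_tc_{it}(x-v_i^*)^t$. For $K$ at least the largest degree, define
$$Q_i(\mathbf x)=\sum_tc_{it}\,\mathbb E\prod_{l=1}^t(x^{k_l}-v_i^*),$$
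where $k_1,\dots,k_t$ are drawn uniformly from $[K]$ without replacement. Put $\Phi_i=\operatorname{avg}+Q_i$. This function is multiaffine, and its diagonal is $x+q_i(x)$.

For fixed $t$, sampling with and without replacement differ by $O(1/K)$ in total variation. Moreover, a given round is sampled with probability $t/K$. Hence, uniformly on $I_i^K$,
$$Q_i=q_i(\operatorname{avg}(\mathbf x))+O(1/K),\qquad K\partial_kQ_i=q_i'(\operatorname{avg}(\mathbf x))+O(1/K).$$
By (6), the partial derivatives of $\Phi_i$ are positive for large $K$.

For feasibility, take a sequence of outcomes with average payoff profile $v\in P$. Let $\theta$ be the fraction of them outside $E$, so that $s(v)\ge\gamma\theta$. We must show that $\sum_iQ_i\le s(v)$.

If $E\ne\emptyset$, only terms with $t\ge2$ occur. Each product vanishes unless its first two sampled rounds are both outside $E$, which has probability at most $\theta^2$. So $\sum_iQ_i\le B'\theta^2$, with $B'>0$ independent of $K$. This settles all $\theta\le\theta_0:=\gamma/B'$. If $E=\emptyset$, then $\theta=1$, and we put $\theta_0=1/2$.

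In the remaining case $\theta>\theta_0$, inequality (6) gives
$$\sum_iQ_i\le s(v)-\tfrac\eta2\gamma\theta_0+O(1/K)\le s(v)$$
for large $K$. Letting $\eta\to0$ completes the proof. ∎

## D Proofs for Section 6

Let $N=m^n$. One given action strictly dominates another with probability $2^{-m^{n-1}}$. So $\bar A=A$ except with probability at most $nm^22^{-m^{n-1}}$, which is negligible in every estimate below. Almost surely, there is a unique welfare-maximizing outcome $a^*$. Write $v^*=\mathbf u(a^*)$.

**Proof of Theorem 5.** When $\bar A=A$ and $m\ge2$, Theorem 1(b) almost surely applies with $S=[n]$. This proves the second claim.

For the first, Fact 1 shows that we need the probability that $a^*$ maximizes or minimizes some $u_i$.

If $a^*$ minimizes $u_i$, then either $W\le n-1/2$ or all values of $u_i$ are at least $1/2$. Both events have probability exponentially small in $N$. Two given players have the same best outcome with probability $1/N=o(m^{1-n})$. It therefore suffices to find the probability $\pi_1$ that $a^*$ maximizes $u_1$ and multiply it by $n$.

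Fix an outcome with payoffs $(1-y_1,\dots,1-y_n)$, and put $t=y_2+\dots+y_n$. Let $b(y)$ be the probability that another given outcome has higher $u_1$ or higher welfare. Then
$$\pi_1=N\int_{[0,1]^n}(1-b(y))^{N-1}\,dy .$$
If $y_1+t\le1$, then $b(y)=y_1+t^n/n!$. For all $y$, we have $b(y)\ge\max\big(y_1,(t/n)^n/n!\big)$.

Rescale $y_1$ by $N$ and the other coordinates by $m$. The lower bound on $b$ justifies dominated convergence, and we obtain
$$m^{n-1}\pi_1\to\int_0^\infty e^{-r}\,dr\int_0^\infty\frac{t^{n-2}}{(n-2)!}\,e^{-t^n/n!}\,dt=\frac{C_n}n .\qquad∎$$

**Proof of Theorem 6.** Let $\delta=n-W$, so that $0\le1-v_i^*\le\delta$. For $t\le1$, we have $\Pr[n-\mathrm{SW}(a)\le t]=t^n/n!$.

Hence $(m\delta,\,m(\delta+\gamma))$ converges in distribution to the first two points of a Poisson process with mean $t^n/n!$ on $[0,t]$. These points are almost surely positive, finite and distinct. So $\delta=O_P(1/m)$ and $1/\min(\gamma,\delta)=O_P(m)$. Since $K=o(m)$, with probability tending to $1$ we have
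$$n^3K\delta^2\le\min(\gamma,\delta). \tag{7}$$
In particular, $K\delta\le1$.

*Construction:* Assume (7), and consider the rule (3). Its factors are almost surely positive, so its partial derivatives are positive. Its correspondence is
$$f_i(x)=v_i^*+\frac{(1+x-v_i^*)^K-1}K .$$
This is at least $x$ by Bernoulli's inequality. It equals $\varphi_K(x)+O(\delta)$ because $(1+\delta)^K\le e$.

Put $t_i(a)=u_i(a)-v_i^*\le\delta$. Feasibility means that $\sum_i\prod_k(1+t_i(a^k))\le n$. By AM–GM, each product is at most $\frac1K\sum_k(1+t_i(a^k))^K$. So it suffices to show that
$$\sum_i(1+t_i(a))^K\le n\qquad\text{for every }a.$$

Equality holds at $a^*$. For $a\ne a^*$, let $\tilde t_i=\max(t_i(a),-n\delta)$. If no coordinate is raised, then $\sum_i\tilde t_i\le-\gamma$. If some coordinate is raised, then $\sum_i\tilde t_i\le-n\delta+(n-1)\delta=-\delta$. Using $e^y\le1+y+y^2$ for $y\le1$, and then (7), we get
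$$\sum_i(1+t_i(a))^K\le\sum_ie^{K\tilde t_i}\le n-K\min(\gamma,\delta)+n^3K^2\delta^2\le n .$$

*Upper bound:* By the proof of Theorem 5, every $v_i^*$ is interior with probability tending to $1$. Both $\underline v_i$ and $1-v_i^*$ are $O_P(1/m)$, and $x\mapsto x^K/K$ is $1$-Lipschitz on $[0,1]$. Theorem 3 therefore gives
$$f_i(x)\le\varphi_K(x)+O_P(1/m),$$
uniformly over $x\in[\underline v_i,v_i^*]$ and over all safe $K$-round token games.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the fraction of outcomes with $u_i(a)>v_i^*$ is at most $\delta+O_P(N^{-1/2})=O_P(1/m)$. At these outcomes, $f_i(u_i(a))\le n$ by (1) and safety.

*Conclusion:* We have $\int_0^1\varphi_K=1-\frac1{K+1}$, and empirical averages of bounded functions have error $O_P(N^{-1/2})$. So each player's optimal average gain is
$$\frac12-\frac1{K+1}+O_P(1/m),$$
and (3) attains this for all players at once. The average of $W-\mathrm{SW}(a)$ is $n/2+O_P(1/m)$. Summing over players and dividing gives the theorem. ∎

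**Proof of Theorem 7.** Let $R=\sqrt{2\ln N}$ and $c=\sqrt n-\sqrt{n-1}$. Standard Gaussian tail estimates give
$$\max_a\|\mathbf u(a)\|\le(1+o_P(1))R,\qquad\max_a\langle e,\mathbf u(a)\rangle=(1+o_P(1))R$$
for each fixed unit vector $e$. Consequently, for each such $e$, some outcome has payoff profile $(e+o_P(1))R$. Also $W=(\sqrt n+o_P(1))R$.

The average of $\mathrm{SW}(a)$ is $o_P(R)$. It thus suffices to show that the optimal average of $\sum_if_i(u_i(a))$ is $(nc+o_P(1))R$, because $nc/\sqrt n=n-\sqrt{n(n-1)}$. Fix $\eta\in(0,1)$.

*Upper bound:* Take $e_i=\eta$ and $e_j=\sqrt{(1-\eta^2)/(n-1)}$ for $j\ne i$. Let $w=(e+o_P(1))R$ be a corresponding payoff profile. With probability tending to $1$, we have $w_i\ge\eta R/2$. For $x\le\eta R/2$, monotonicity, safety and (1) then give
$$f_i(x)\le f_i(w_i)\le W-\sum_{j\ne i}w_j=\Big(\sqrt n-\sqrt{(n-1)(1-\eta^2)}+o_P(1)\Big)R .$$

Only an $o_P(1)$ fraction of outcomes have $u_i(a)>\eta R/2$. At those outcomes,
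$$f_i(u_i(a))\le W-\sum_{j\ne i}u_j(a)=O_P(R)$$
uniformly. Summing over $i$ and letting $\eta\to0$ gives the bound. We used only monotonicity, safety and (1), so it also holds for random horizons.

*Lower bound:* Let $f_i(x)=\max(x,(1-\eta)cR)$. These functions are continuous, nondecreasing and at least the identity. To check (1), suppose exactly $j$ coordinates of $v\in P$ exceed $(1-\eta)cR$.

If $j=n$, then $\sum_if_i(v_i)=\mathrm{SW}(v)\le W$. If $j<n$, those coordinates sum to at most $\sqrt j\,\|v\|$, and concavity of the square root gives $(n-j)c\le\sqrt n-\sqrt j$. Hence, uniformly in $v$,
$$\sum_if_i(v_i)\le\big(\sqrt j+(n-j)(1-\eta)c+o_P(1)\big)R\le\big(\sqrt n-\eta c+o_P(1)\big)R .$$

So (1) holds with probability tending to $1$. By Theorem 4, safe multi-round token games approximate $f$ arbitrarily well. Since $\sum_if_i\ge n(1-\eta)cR$ everywhere, letting $\eta\to0$ completes the proof. ∎
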